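# Conditionally Random Data Need Not Identify the Parameter of a Uniformly Discretizable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski conjectured that, in a recursive Bayesian model whose parameter can be learned effectively, no data sequence is Martin-Löf random conditionally on two different parameters. We disprove this for uniformly discretizable models. In our example the prior is uniform, the parameter set is $\Pi^0_2$, and every weakly 1-generic sequence is conditionally random for continuum many parameters in every cylinder. The example is extremal. In any recursive model with an everywhere consistent posterior, the conjecture holds if the parameter set is $\Sigma^0_2$, and it can fail only at data and parameters of hyperimmune Turing degree. In the example, it fails at some data sequence and at some parameter of each such degree.

## 1 Introduction

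Algorithmic randomness lets us say that an individual data sequence agrees with an individual parameter. For a recursive kernel $P$, the sequences that agree with $\theta$ form the set $\mathcal L_{P|\theta}$ of conditionally Martin-Löf random sequences. If the parameter can be learned from almost all data, one may expect that each conditionally random sequence determines it.

Dębowski [1] stated this expectation as a conjecture. Building on Vovk and V'yugin [2], he proved that, under an effective identifiability condition, the Bayesian mixture compresses $P_\theta$-almost all data optimally exactly when $\theta$ is random for the prior [1, Theorem 2]. He then proposed that the same condition makes the sets $\mathcal L_{P|\theta}$ pairwise disjoint. The class of models introduced for that theorem consists of the uniformly discretizable ones.

Several results point in this direction. Takahashi's work gives disjointness, under posterior consistency, when both parameters are random for the prior [3], [4, Section 6.1], [5]. Huttegger, Walsh and Zaffora Blando [6] obtain consistency at Schnorr random pairs of a parameter and data, given suitable computable estimators. Without a prior, Bienvenu, Gács, Hoyrup, Rojas and Shen prove disjointness for effectively compact classes of measures that have a lower semicontinuous separator function [7, Theorem 8.10]. Mutual singularity alone is known to be insufficient: the fair-coin measure shares a random sequence with the point mass at that sequence, cf. [7, Section 8]. As Lemma 1 will show, however, such a pair cannot occur in a recursive model with a consistent posterior, because the posterior must oscillate along any shared sequence.

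We show that the conjecture fails for a recursive uniformly discretizable model, and that it fails on a comeager set of data. Each sequence in this set is conditionally random for a dense set of parameters, so it does not determine even one digit. Yet, for every parameter of the model, the posterior almost surely learns $m$ digits with an error exponentially small in $m$.

We also determine how far the conjecture remains true for recursive models with a consistent posterior. It holds for all $\Sigma^0_2$ parameter sets, whereas our parameter set is $\Pi^0_2$ and omits only a set of Hausdorff dimension zero. It holds at all data and all parameters of hyperimmune-free degree, whereas in our model every other degree contains exceptions of both kinds.

The measures in the example are purely atomic, and the shared sequences are random without being atoms. Random sequences of this kind were studied for computable measures by Bienvenu and Porter [8] and by Porter [9], and hyperimmunity already appears in [8]. Reimann and Slaman [10] showed that every nonrecursive sequence is random for some measure of which it is not an atom. The additional difficulty here is that each measure must almost surely reveal the oracle from which it is computed.

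Section 2 contains the positive results. In Section 3 we define the model and verify that it is uniformly discretizable. Section 4 constructs the shared sequences and characterizes the degrees. Section 5 shows that the conjecture holds for identifiable stationary ergodic models but fails for exchangeable ones.

Data are sequences over a countable alphabet $\mathbb X$, and parameters are sequences over a finite alphabet $\mathbb Y$. We write $x^n$ for the prefix of $x$ of length $n$, $w\prec x$ when $w$ is a prefix of $x$, and $[w]$ for the cylinder of $w$. Logarithms are binary, $K$ is prefix complexity, and $\lambda$ is the fair-coin measure. A model $(P,Q)$ consists of a kernel $(P_\theta)_{\theta\in\Theta}$ of measures on $\mathbb X^{\mathbb N}$ and a prior $Q$ on a measurable set $\Theta\subset\mathbb Y^{\mathbb N}$. For strings $w$ and $\sigma$, put
$$T(w,\sigma):=\int_{[\sigma]}P_\theta(w)\,dQ(\theta),\qquad Y(w):=\int P_\theta(w)\,dQ(\theta).$$
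Thus $T(w,\sigma)/Y(w)$ is the posterior probability of $\sigma$ given $w$.

The model is *recursive* if $Q$ is computable and a single machine computes $P_\theta(w)$ to any precision from the oracle $\theta\in\Theta$. For such models,
$$\mathcal L_{P|\theta}:=\Big\{x:\ \inf_n\,[K(x^n|\theta)+\log P_\theta(x^n)]>-\infty\Big\}.$$
The sets $\mathcal L_Y$ and $\mathcal L_Q$ of $Y$-random and $Q$-random sequences are defined likewise, without an oracle.

**Definition 1 ([1]).** *Let $\mu$ and $\nu$ be nondecreasing. A model is $(\mu,\nu)$-uniformly discretizable if, for every $\theta\in\Theta$ and $P_\theta$-almost every $x$,*
$$\lim_{n\to\infty}\ \sup_{m\ge\mu(n)}\frac{\big|\log[Q(\theta^m)P_\theta(x^n)/T(x^n,\theta^m)]\big|}{\log m}=0,\tag{1}$$
$$\lim_{m\to\infty}\ \inf_{n\ge\nu(m)}\frac{T(x^n,\theta^m)}{Y(x^n)}=1.\tag{2}$$

*Remark:* Condition (2) implies that the posterior is *consistent*. By this we mean that, for every $\theta\in\Theta$ and every $\sigma\prec\theta$, the ratio $T(x^n,\sigma)/Y(x^n)$ is defined and tends to 1 for $P_\theta$-almost every $x$.

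**Definition 2.** *A data sequence is ambiguous if it belongs to $\mathcal L_{P|\theta}$ for at least two $\theta\in\Theta$. A parameter $\theta\in\Theta$ is ambiguous if $\mathcal L_{P|\theta}$ contains an ambiguous sequence.*

The conjecture says that nothing is ambiguous. Its hypothesis in [1] is that $T(x^n,\theta^m)/Y(x^n)\to1$ almost surely along $n=\tau(\theta^m)$, for every $\theta\in\Theta$ and some recursive $\tau$. A recursive uniformly discretizable model with recursive $\nu$ satisfies it. The hypothesis alone is too weak for a simple reason, which is why we work with Definition 1.

*Example 1 (two parameters with one distribution).* Let $Q=\lambda$ and $\Theta=\{0,1\}^{\mathbb N}$. For a bit $c$, put $k_c(n):=n^2$ if $n\equiv c\pmod 2$ and $k_c(n):=n^2+n$ otherwise. For $\theta=c\eta$, let $P_\theta$ be the point mass at $0^j1\theta$, where $j$ is the largest $n\ge0$ such that $\eta$ begins with $k_c(n)$ zeros. If $\eta=0^\infty$, use the point mass at $0^\infty$.

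Take $n=\tau(\theta^m):=2m+c$. The posterior of $\theta^m$ is $1/(1+2^{-n})$ if $\eta=0^\infty$, and it is eventually 1 otherwise. So the hypothesis holds, although the parameters $00^\infty$ and $10^\infty$ have the same distribution.

Under Definition 1 this cannot happen, since distinct parameters give mutually singular measures. Two finer questions are left open. We do not know which *pairs* of degrees contain parameters that share a sequence, nor whether *every* sequence of hyperimmune degree is ambiguous in some recursive uniformly discretizable model.

## 2 Bounds for the Ambiguity of Data and Parameters

A function $h$ *dominates* $f$ if $h(n)\ge f(n)$ for all large $n$. A Turing degree is *hyperimmune* if it computes a function that no recursive function dominates, and *hyperimmune-free* otherwise. A set of binary strings is *dense* if every string has an extension in it. A binary sequence is *weakly 1-generic* if it has a prefix in every dense recursively enumerable (r.e.) set. Such sequences form a comeager set, which is closed under finite changes.

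We use the following known facts. For the first three, see [7] and [11].

(i) A sequence $x$ belongs to $\mathcal L_{P|\theta}$ if and only if it lies in only finitely many $V_k$ whenever the sets $V_k$ are uniformly effectively open relative to $\theta$ and $\sum_kP_\theta(V_k)<\infty$. In particular, such an $x$ lies in no $P_\theta$-null set that is effectively closed relative to $\theta$. The same holds for $\mathcal L_Y$ and $\mathcal L_Q$ without an oracle.

(ii) A total $\theta$-recursive map sends sequences that are random relative to $\theta$ to sequences that are random relative to $\theta$ for the image measure. By (i), they belong to $\mathcal L_{P|\theta}$ if the image measure is at most a constant multiple of $P_\theta$.

(iii) There are sets $U_k^\theta\subset\{0,1\}^{\mathbb N}$, effectively open uniformly in $k$ and the oracle $\theta$, such that $\lambda(U_k^\theta)\le2^{-k}$ and every sequence outside $U_k^\theta$ is $\lambda$-random relative to $\theta$. For a string $\rho$, let $U_k^\rho$ be the part enumerated with queries to $\rho$ only. Then $U_k^\theta=\bigcup_{\rho\prec\theta}U_k^\rho$.

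(iv) In a recursive model, $\mathcal L_{P|\theta}\subset\mathcal L_Y$ for $\theta\in\Theta\cap\mathcal L_Q$; see [2] and [1, (19)].

(v) A degree contains a weakly 1-generic sequence if and only if it is hyperimmune [12].

In a recursive model, $T$ and $Y$ are computable. Indeed, the bounded integrand $P_\theta(w)$ is approximated from finite prefixes of $\theta$ on a set of prior probability one.

The posterior need not converge along a conditionally random sequence. We can still control how soon it returns to the true parameter. Call a function $h$ a *deadline for $\sigma$ along $x$* if, for all large $n$, there is a $j$ with
$$n\le j\le h(n)\quad\text{and}\quad T(x^j,\sigma)\ge\tfrac12Y(x^j).\tag{3}$$
Every function that dominates a deadline is a deadline. Part (a) below uses the device by which randomness notions collapse in hyperimmune-free degrees [13]. The compactness search in (c) is like the one in [7, Theorem 8.10].

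**Lemma 1.** *Consider a recursive model with a consistent posterior. Let $\theta\in\Theta$ and $x\in\mathcal L_{P|\theta}$.*

*(a) If $\sigma\not\prec\theta$, then no $\theta$-recursive function is a deadline for $\sigma$ along $x$.*

*(b) If $\sigma\prec\theta$, then $T(x^j,\sigma)>\frac23Y(x^j)$ for infinitely many $j$. Moreover, $\sigma$ has an $x$-recursive deadline and a $\theta$-recursive deadline along $x$.*

*(c) If $\sigma\prec\theta$ and $\theta$ lies in an effectively closed set $F\subset\Theta$, then $\sigma$ has a recursive deadline along $x$.*

*Proof.* (a) Let $h$ be $\theta$-recursive and fix $n_0$. The sequences that satisfy (3) for every $n\ge n_0$, with a suitable $j$, form a set that is effectively closed relative to $\theta$. This set is $P_\theta$-null, because the posterior of $\sigma$ tends to 0 almost surely. By (i), it does not contain $x$.

(b) Define
$$C(n,N):=\{z:\ T(z^j,\sigma)\le\tfrac23Y(z^j)\text{ for all }n\le j\le N\},$$
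$$O(n,N):=\{z:\ T(z^j,\sigma)<\tfrac12Y(z^j)\text{ for all }n\le j\le N\}.$$
The first set is effectively closed, the second is effectively open, and $O(n,N)\subset C(n,N)$. By consistency, $\bigcap_NC(n,N)$ is $P_\eta$-null for every $\eta\in\Theta\cap[\sigma]$. Hence $x$ lies outside this intersection for each $n$, which is the first claim. Searching for a $j\ge n$ with $T(x^j,\sigma)>\frac23Y(x^j)$ gives an $x$-recursive deadline.

For $\eta\in\Theta\cap[\sigma]$, the inequality
$$P_\eta(C(n,N))<2^{-n}\tag{4}$$
holds for large $N$. When it holds, it can be verified by a finite computation with oracle $\eta$. So $\theta$ computes a function $f$ with $P_\theta(O(n,f(n)))<2^{-n}$. By (i), $x$ lies in only finitely many of these sets. Thus $f$ is a deadline.

(c) Fix $n$. For each $N$, the oracles on which the verification of (4) succeeds form an effectively open set. These sets cover the effectively compact set $F\cap[\sigma]$, so a finite subcover can be found recursively in $n$. Let $f(n)$ be the largest $N$ used in it. Since $C(n,N)$ decreases in $N$, inequality (4) holds for $\eta=\theta$ and $N=f(n)$. We conclude as in (b). $\square$

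**Theorem 1.** *Consider a recursive model with a consistent posterior. Suppose that $x\in\mathcal L_{P|\theta}\cap\mathcal L_{P|\theta'}$ for distinct $\theta,\theta'\in\Theta$. Then:*

*(a) The parameter $\theta$ lies in no effectively closed subset of $\Theta$.*

*(b) Each of $x$ and $\theta$ computes a function that no $\theta'$-recursive function dominates. In particular, $x$ and $\theta$ have hyperimmune degrees, and $\theta$ and $\theta'$ are Turing incomparable.*

*(c) We have $x\notin\mathcal L_Y$ and $\theta\notin\mathcal L_Q$.*

*Consequently, the sets $\mathcal L_{P|\theta}$ are pairwise disjoint whenever $\Theta$ is a union of effectively closed sets, for instance a $\Sigma^0_2$ set.*

*Proof.* Choose incomparable strings $\sigma\prec\theta$ and $\sigma'\prec\theta'$. By Lemma 1(a) applied to $\theta'$, no deadline for $\sigma$ along $x$ is dominated by a $\theta'$-recursive function. Parts (a) and (b) now follow from Lemma 1(c) and 1(b), respectively. Incomparability follows by exchanging $\theta$ and $\theta'$.

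Apply Lemma 1(b) to both $\sigma$ and $\sigma'$. It shows that, along $x$, the posterior of $\sigma$ passes infinitely often from below $\frac13$ to above $\frac23$. This posterior is a nonnegative martingale under $Y$. By the maximal inequality, applied at the start of each passage, the sequences with at least $k$ passages have $Y$-measure at most $2^{-k}$. They form an effectively open set, so $x\notin\mathcal L_Y$. Fact (iv) then gives $\theta\notin\mathcal L_Q$. $\square$

The conjecture was proposed in [1] as a way to strengthen the compression dichotomy. That strengthening holds for individual sequences without the conjecture. We record it together with a bound on the set of parameters that can share a sequence.

**Proposition 1.** *Consider a recursive model with a consistent posterior.*

*(a) If $\theta\in\Theta\setminus\mathcal L_Q$, then $\mathcal L_{P|\theta}\cap\mathcal L_Y=\emptyset$.*

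*(b) If (2) holds with a recursive $\nu:\mathbb N\to\mathbb N$, then $\{\theta\in\Theta:x\in\mathcal L_{P|\theta}\}$ has Hausdorff dimension zero for every $x$.*

*Proof.* (a) There are uniformly r.e. sets $S_k$, each containing a prefix of $\theta$, with $\sum_{\sigma\in S_k}Q(\sigma)\le2^{-k}$. Let $V_k$ be the union of the cylinders $[w]$ such that $T(w,\sigma)>\frac12Y(w)$ for some $\sigma\in S_k$. Summing over the minimal such $w$ for each $\sigma$ gives $Y(V_k)\le2^{1-k}$. By Lemma 1(b), every $V_k$ contains $\mathcal L_{P|\theta}$.

(b) Let $x\in\mathcal L_{P|\theta}$. For each $M$, the set
$$\{z:\ T(z^{\nu(m)},\theta^m)\le\tfrac12Y(z^{\nu(m)})\text{ for all }m\ge M\}$$
is $P_\theta$-null and effectively closed relative to $\theta$. So, for infinitely many $m$, the string $\theta^m$ has posterior above $\frac12$ given $x^{\nu(m)}$. At most one string of length $m$ has this property. For every $M$, the set in question is therefore covered by at most one cylinder of each length $m\ge M$. $\square$

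## 3 The Case of Finitely Many Errors

The simplest uniformly discretizable model outputs its parameter [1, Example 2]. Our model outputs $\theta^1,\theta^2,\theta^3,\ldots$, with finitely many errors almost surely. The parameter itself prescribes errors, and a hidden sequence of coin tosses decides which of them occur.

*Example 2 (a parameter that scripts its errors).* Let $\mathbb X=\mathbb Y=\{0,1\}$ and $Q=\lambda$. Cut the data into *blocks* $B_1(x),B_2(x),\ldots$, where block $t$ has length $t$. Put
$$\nu(m):=m(m+1)/2,\qquad\mu(n):=\min\{m:\nu(m)\ge n\}.\tag{5}$$
Thus $x^{\nu(m)}$ consists of $m$ blocks, and $\mu(\nu(m))=m$. Cut the parameter into *segments*, where segment $t$ has length $7t^2$. A string $u$ is *left of* $u'$, and $u'$ is *right of* $u$, if they are incomparable and $u$ has 0 at the first position where they differ.

1. An *instruction* for stage $t$ is a quadruple $(u,y_0,y_1,b)$. Here $u$ is a binary string of length at most $t$, called the *label*, the strings $y_0$ and $y_1$ have length $t$, and $b$ is a spare bit. There are fewer than $2^{3t+2}$ instructions. Encode them, recursively in $t$, by distinct *codewords* of length $7t^2$ that end in 1. Then
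$$Q(\text{segment }t\text{ is a codeword})\le2^{3t+2-7t^2}\le4^{-t}.\tag{6}$$

2. Stage $t$ is *active* for $\theta$ if segment $t$ is a codeword and its label $u$ satisfies one of two conditions:
   - stage $t-1$ is active and has label $u$;
   - the label $u$ is neither equal to nor left of the label of any earlier active stage.

3. For $r\in\{0,1\}^{\mathbb N}$, define the sequence $\Phi_\theta(r)$ block by block. If stage $t$ is active with instruction $(u,y_0,y_1,b)$, and $ua\prec r$ for a bit $a$, then block $t$ is $y_a$. In all other cases, block $t$ is $\theta^t$.

4. Draw $r$ from $\lambda$ and, independently, an integer $N\ge0$ with $\Pr(N=k)=2^{-k-1}$. Replace the first $N$ blocks of $\Phi_\theta(r)$ by fresh fair bits. Let $P_\theta$ be the law of the result.

5. Let $E$ be the set of $\theta$ for which, from some stage on, all stages are active and have the same label. Put $\Theta:=\{0,1\}^{\mathbb N}\setminus E$.

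The first $t$ blocks of $\Phi_\theta(r)$ depend only on $r^{t+1}$ and on the first $t$ segments of $\theta$. Hence $P_\theta(w)$ is a positive rational number that can be computed from $\theta$, even for $\theta\in E$.

The set $E$ is $\Sigma^0_2$, so $\Theta$ is $\Pi^0_2$. For a fixed $s$, the parameters whose segments after the $s$-th are all codewords can be covered, for each large $t$, by $2^{O(t^2)}$ cylinders of length at least $2t^3$. Thus $E$ has Hausdorff dimension zero, and $Q(\Theta)=1$.

**Lemma 2.** *Let $\theta\in\Theta$. Every $r$, with at most one exception, has a prefix that is incomparable with the labels of all but finitely many active stages.*

*Proof.* We may assume that infinitely many stages are active. The active stages with a given label are consecutive, and there are finitely many of them because $\theta\notin E$. So the lengths of the labels tend to infinity.

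No label is left of an earlier one. For each $k$, the prefixes of length $k$ of the labels are therefore eventually nondecreasing in the lexicographic order, and hence eventually constant. Their final values are the prefixes of one sequence $r^*$. For $r\ne r^*$, any prefix of $r$ that is not a prefix of $r^*$ has the required property. $\square$

**Proposition 2.** *The model of Example 2 is $(\mu,\nu)$-uniformly discretizable for the functions (5).*

*Proof.* Fix $\theta\in\Theta$. Almost surely, the data $x$ come from an integer $N$ and from a sequence $r$ that is not the exception in Lemma 2. Choose $t_0>N$ and $v\prec r$ with $|v|>t_0$ so that no active stage after $t_0$ has a label comparable with $v$. Then $\Phi_\theta$ is constant on $[v]$, and
$$B_t(x)=\theta^t\quad\text{for }t>t_0.\tag{7}$$
Let $c:=2^{-|v|}\,2^{-N-1}\,2^{-\nu(N)}$. This is the probability of drawing a hidden sequence in $[v]$, the same $N$, and the same fresh bits. In particular, $c\le P_\theta(x^n)\le1$ for all $n$.

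Let $m$ be at least the total length of the first $t_0$ segments. Call $\eta\in[\theta^m]$ *quiet* if none of its segments that end after position $m$ is a codeword. Under $Q$ conditioned on $[\theta^m]$, the first such segment ends in 0 with probability $\frac12$. By (6), the quiet parameters have conditional probability at least
$$\tfrac12\Big(1-\sum_{t\ge2}4^{-t}\Big)>\tfrac13.$$

The active stages of a quiet $\eta$ are the active stages of $\theta$ whose segments lie within $\theta^m$, and they carry the same instructions. Hence $\Phi_\eta$ and $\Phi_\theta$ produce the same first $m$ blocks on $[v]$. It follows that
$$\frac c3\le\frac{T(x^n,\theta^m)}{Q(\theta^m)}\le1\quad\text{for }n\le\nu(m).\tag{8}$$
The condition $n\le\nu(m)$ is equivalent to $m\ge\mu(n)$, and $\mu(n)\to\infty$. So the numerator in (1) is bounded for large $n$, and (1) holds.

Now let $n\ge\nu(m)$, and choose $l\ge m$ with $\nu(l)\le n<\nu(l+1)$. By (8),
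$$T(x^n,\theta^m)\ge T(x^n,\theta^{l+1})\ge\frac c6\,2^{-l}.$$
If $\eta\notin[\theta^m]$, then $\eta^l\ne B_l(x)$ by (7). Such a parameter can produce $B_l(x)$ in only two ways. Either its segment $l$ is a codeword, which has prior probability at most $4^{-l}$, or block $l$ is replaced by fresh bits that match, which has probability $2^{-l}\cdot2^{-l}$. Therefore $Y(x^n)-T(x^n,\theta^m)\le2\cdot4^{-l}$, and
$$1-\frac{T(x^n,\theta^m)}{Y(x^n)}\le\frac{12}{c}\,2^{-m}\quad\text{for all }n\ge\nu(m).$$
This proves (2). $\square$

## 4 Ambiguous Data and Parameters

Throughout this section, the model is that of Example 2. The following statement is our main result.

**Theorem 2.** *Let $x$ be weakly 1-generic. For every binary string $\sigma$, the set*
$$\{\theta\in\Theta\cap[\sigma]:\ x\in\mathcal L_{P|\theta}\}$$
*contains a homeomorphic copy of the Cantor space.*

We will build $\theta$ and $r$ together so that $\Phi_\theta(r)$ follows $x$ while $r$ stays outside a test with oracle $\theta$. The danger is that the labels in $\theta$ tell the test where $r$ lies. At each step, we therefore send the left half of the current cylinder along $x$ and the right half along an arbitrary string. If the test can be made to cover much of the left half, the right half becomes safe. This leads to a dense r.e. set, which $x$ has to meet.

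Fix $k$ and write $U^\theta:=U_k^\theta$. A *position* is a pair $p=(\rho,u)$ such that:

- the string $\rho$ consists of $t\ge0$ whole segments, and $|u|\le t+1$;
- for each active stage of $\rho$, the string $u$ either properly extends its label or is right of it.

By the second condition, the first $t$ blocks of $\Phi_\theta(r)$ are the same for all $\theta\in[\rho]$ and $r\in[u]$. Denote their concatenation by $\operatorname{out}(p)$.

Let $\langle p\rangle$ be the set of all $\theta\in[\rho]$, including those in $E$, whose active stages after $t$ all have labels beginning with $u$. The position is *safe* if
$$\lambda(U^\theta\cap[u])\le\tfrac12\lambda([u])\quad\text{for all }\theta\in\langle p\rangle.\tag{9}$$

A position $p'=(\rho',u')$ is a *$b$-successor* of $p$ if:

- the string $\rho'$ properly extends $\rho$, and $u'\in\{u0,u1\}$;
- stage $t+1$ of $\rho'$ is active, with label $u$ and spare bit $b$;
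- all active stages of $\rho'$ after $t$ have labels beginning with $u$.

This relation is decidable, and it implies $\langle p'\rangle\subset\langle p\rangle$.

**Lemma 3.** *Let $x$ be weakly 1-generic and let $p$ be a safe position with $\operatorname{out}(p)\prec x$. For each bit $b$, there is a safe $b$-successor $p'$ of $p$ with $\operatorname{out}(p')\prec x$.*

*Proof.* Write $p=(\rho,u)$, where $\rho$ has $t$ segments, and suppose that there is no such successor. Let $W$ be the set of strings $\operatorname{out}(p')$, where $p'=(\rho',u1)$ ranges over the $b$-successors of $p$ that satisfy
$$\lambda(U^{\rho'}\cap[u0])>\tfrac12\lambda([u0]).\tag{10}$$
The set $W$ is r.e.

Each such $p'$ is safe. Indeed, every $\theta\in\langle p'\rangle$ satisfies (9) and $U^\theta\supset U^{\rho'}$. Subtracting (10) from (9) gives $\lambda(U^\theta\cap[u1])<\frac12\lambda([u1])$. By our supposition, no element of $W$ is a prefix of $x$.

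We claim that every extension $w$ of $\operatorname{out}(p)$ has an extension in $W$. We may assume that $w$ consists of $s>t$ whole blocks. Form $\rho_1$ by appending to $\rho$ the codewords of the instructions
$$(u,\ B_j(x),\ B_j(w),\ b),\qquad j=t+1,\ldots,s.$$
All these stages are active. The pair $p_1=(\rho_1,u0)$ is a $b$-successor of $p$, and $\operatorname{out}(p_1)=x^{\nu(s)}$.

By our supposition, $p_1$ is not safe. So some $\theta\in\langle p_1\rangle$ has $\lambda(U^\theta\cap[u0])>\frac12\lambda([u0])$. Take a prefix $\rho'$ of this $\theta$ that consists of whole segments, extends $\rho_1$, and is long enough to satisfy (10).

After stage $t$, every active label of $\rho'$ equals $u$ or begins with $u0$. Hence $p'=(\rho',u1)$ is a position and a $b$-successor of $p$. At stages $t+1,\ldots,s$, the sequences in $[u1]$ produce the blocks of $w$. Thus $\operatorname{out}(p')$ extends $w$ and belongs to $W$, as claimed.

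Add to $W$ all strings incomparable with $\operatorname{out}(p)$. The result is a dense r.e. set that contains no prefix of $x$, which is a contradiction. $\square$

*Proof of Theorem 2.* Extend $\sigma$ to a string $\rho_0$ of $t$ whole segments. Put $u_0:=1^{t+1}$ and $k:=t+2$. Then $p_0=(\rho_0,u_0)$ is a position. It is safe because $\lambda(U^\theta)\le2^{-t-2}=\frac12\lambda([u_0])$.

Let $\tilde x$ be $x$ with its first $t$ blocks replaced by $\operatorname{out}(p_0)$. This sequence is also weakly 1-generic. Fix a rule for choosing successors in Lemma 3, applied to $\tilde x$. Every sequence of bits $b_0,b_1,\ldots$ then gives safe positions $p_i=(\rho_i,u_i)$ such that $p_{i+1}$ is a $b_i$-successor of $p_i$ and $\operatorname{out}(p_i)\prec\tilde x$.

Let $\theta$ and $r$ be the limits of the strings $\rho_i$ and $u_i$. Then $\Phi_\theta(r)=\tilde x$, and $\theta\in\langle p_i\rangle$ for every $i$. Each $u_i$ is the label of an active stage, so $\theta\notin E$.

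If $r$ belonged to the open set $U^\theta$, this set would contain some $[u_i]$, contrary to (9). Hence $r$ is $\lambda$-random relative to $\theta$. Let $\Psi$ be the map that applies $\Phi_\theta$ and then overwrites the first $t$ blocks with those of $x$. It is total and $\theta$-recursive, and it satisfies
$$\Psi(r)=x,\qquad\lambda\circ\Psi^{-1}\le2^{t+1+\nu(t)}P_\theta.$$
By (ii), $x\in\mathcal L_{P|\theta}$.

The parameter $\theta$ depends continuously on $b_0,b_1,\ldots$. If two sequences of bits first differ at index $i$, they share $p_i$ and give different spare bits in the segment following $\rho_i$. So the dependence is injective, and its image is a copy of the Cantor space. $\square$

*Remark:* Theorem 1(a) needs effective closedness. Restrict the model to the union of one of these Cantor sets and the set of parameters with finitely many codewords. This is an $F_\sigma$ set of prior probability one, and $x$ remains ambiguous.

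The example also attains the restriction to hyperimmune degrees in Theorem 1(b), both for data and for parameters.

**Theorem 3.** *In the model of Example 2, the following are equivalent for a Turing degree:*

*(a) it is hyperimmune;*

*(b) it contains an ambiguous data sequence;*

*(c) it contains an ambiguous parameter.*

*Proof.* By Proposition 2 and Theorem 1, each of (b) and (c) implies (a). By (v) and Theorem 2, (a) implies (b).

To derive (c) from (a), let $A$ be a binary sequence of hyperimmune degree. By Theorem 2, it suffices to find a $\theta\in\Theta$ of the same degree such that $\mathcal L_{P|\theta}$ contains a weakly 1-generic sequence. We adapt the bounded search behind Kurtz's theorem [12].

Let $g$ be a nondecreasing $A$-recursive function that no recursive function dominates. Let $r$ be the leftmost sequence outside $U_1^A$, and let $r_s$ be the leftmost sequence outside the part of $U_1^A$ enumerated in $s$ steps. The sequences $r_s$ are uniformly $A$-recursive and lexicographically nondecreasing, and they converge to $r$.

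Let $W_0,W_1,\ldots$ list the r.e. sets of binary strings. Define $f_e(t)$ by searching for a nonempty string $w$, made of whole blocks of lengths $t+1,t+2,\ldots$, such that $vw$ has a prefix in $W_e$ for every $v$ of length $\nu(t)$. If $W_e$ is dense, then $f_e$ is total: one can treat the strings $v$ in turn, lengthening $w$ each time. We count steps so that an output is never longer than its computation.

We write $\theta$ in rounds $s=0,1,\ldots$. Let $t_s$ be the number of segments written before round $s$. The round has two steps.

1. Look for the least $e\le s$ such that the prefix $r_s^e$ has not been used as a label and $f_e(t_s)$ halts within $g(t_s)$ steps. If there is one, say that $e$ *acts*. For each successive block $y$ of $f_e(t_s)$, append the codeword of $(r_s^e,y,y,0)$.
2. Append a segment consisting of the next digit of $A$ followed by zeros.

The instructions are legal because $e\le s\le t_s$. Each action uses a new label, which is not left of any earlier one since the $r_s$ are nondecreasing. So all stages written in step 1 are active.

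The segments written in step 2 are exactly those that are not codewords. Hence $\theta\in\Theta$, and $\theta$ computes $A$. The construction is recursive in $A$, so the two sequences have the same degree. In particular, $r$ is $\lambda$-random relative to $\theta$. Since $\lambda\circ\Phi_\theta^{-1}\le2P_\theta$, we have $\Phi_\theta(r)\in\mathcal L_{P|\theta}$.

It remains to show that $\Phi_\theta(r)$ is weakly 1-generic. Let $W_e$ be dense. If $e$ acts with label $r^e$, then $\Phi_\theta(r)$ has a prefix in $W_e$, by the definition of $f_e$. Suppose that this never happens, and let $h$ be an increasing recursive bound on the running time of $f_e$.

Each $e'<e$ acts at most $2^{e'}$ times, and $r_s^e=r^e$ for large $s$. So, for large $s$, the only possible reason why $e$ does not act is that its search is cut short. This gives $g(t_s)<h(t_s)$. Also $t_{s+1}\le t_s+g(t_s)+1$. For large $t$, choose $s$ with $t_s\le t<t_{s+1}$. Then
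$$g(t)\le g(t_{s+1})<h(t_{s+1})\le h\big(t+h(t)+1\big),$$
which contradicts the choice of $g$. $\square$

## 5 Stationary Models

The exponential families and the accessible description model considered in [1] are memoryless. For identifiable models of this kind, disjointness follows from the effective law of large numbers. More generally, it follows from V'yugin's ergodic theorem [14]. We use it in this form: under a computable stationary ergodic measure on binary sequences, the frequency of ones in every Martin-Löf random sequence tends to the probability of a one. The theorem relativizes to any oracle.

**Proposition 3.** *If the kernel is recursive and the measures $P_\theta$ are stationary, ergodic and pairwise distinct, then the sets $\mathcal L_{P|\theta}$ are pairwise disjoint.*

*Proof.* Let $x\in\mathcal L_{P|\theta}$ and fix a string $w$. Map each data sequence to the binary sequence that marks the occurrences of $w$. The image of $P_\theta$ is stationary, ergodic and computable from $\theta$. By (ii) and V'yugin's theorem, the frequency of $w$ in $x$ is $P_\theta(w)$. Thus $x$ determines $P_\theta$. $\square$

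Ergodicity cannot be replaced by uniform discretizability here, even for exchangeable data. To see this, we observe Example 2 through a variant of the accessible description model [1, Example 4].

*Example 3 (an exchangeable model).* Keep $\Theta$ and $Q$ from Example 2, and let the data alphabet be the set of nonempty binary strings. Draw $z$ from $P_\theta$. Independently, draw i.i.d. lengths $L_i$ with $\Pr(L_i=l)=2^{-l}$ for $l\ge1$. Let $P'_\theta$ be the law of the sequence $x_i:=z^{L_i}$.

**Proposition 4.** *The model $(P',Q)$ is recursive and $\big(\mu(\lceil2\log n\rceil),\,4^{\nu(m)}\big)$-uniformly discretizable, with $\mu$ and $\nu$ from (5). Every $P'_\theta$ is exchangeable, and some sequence belongs to $\mathcal L_{P'|\theta}$ for continuum many $\theta\in\Theta$.*

*Proof.* The data are i.i.d. given $z$, so they are exchangeable. Put $M_n:=\max_{i\le n}L_i$. For data generated as above,
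$$P'_\eta(x^n)=P_\eta(z^{M_n})\prod_{i\le n}2^{-L_i}\quad\text{for every }\eta,\tag{11}$$
whereas a tuple containing two incomparable strings has probability zero. So the kernel is recursive.

We have $\Pr(L_n>2\log n)\le2n^{-2}$ and $\Pr(M_n<\frac12\log n)\le(1-n^{-1/2})^n$. By the Borel–Cantelli lemma, almost surely $\frac12\log n\le M_n\le2\log n$ for large $n$. By (11), the ratios in (1) and (2) at $x^n$ equal those of Example 2 at $z^{M_n}$. Proposition 2 now gives uniform discretizability.

Finally, fix a weakly 1-generic $z$. By Theorem 2, there is a nonatomic probability measure $\pi$ concentrated on parameters $\theta\in\Theta$ with $z\in\mathcal L_{P|\theta}$. For each such $\theta$, almost every sequence $L=(L_i)$ is random relative to $(\theta,z)$. By the relativized van Lambalgen theorem [11], the pair $(z,L)$ is then random relative to $\theta$ for the product measure. Fact (ii) gives $(z^{L_i})_i\in\mathcal L_{P'|\theta}$.

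By Fubini's theorem, some single $L$ has this property for $\pi$-almost every $\theta$. These parameters form an uncountable Borel set, which has the cardinality of the continuum. $\square$
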